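\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\lr}{\mathcal{L}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\ur}{\mathcal{U}}
\newcommand{\fr}{\mathcal{F}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\nr}{\mathcal{N}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\vr}{\mathcal{V}}
\newcommand{\ov}{\overline{\mathcal{V}}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks[2]

\begin{document}

\title{A Converse of Lions' Structure Theorem with Applications to Control Problems on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field type control problems can be embedded in abstract control problems on a Hilbert space of random variables. We ask how much larger the abstract class is. We first prove that, on an atomless probability space, a Fr\'echet differentiable functional whose gradient at every $X$ is a function of $X$ depends only on the law of $X$. We give a dimension-free stability estimate, of optimal order for each concave modulus of continuity of the gradient. For differentiable data, we deduce that the adjoint equation and the gradients in the maximum principle respect the filtration of the controls, for all initial data, controls and terminal values, if and only if the problem is of extended mean field type. For coercive problems whose drift can be steered freely, with no effect on the volatility and at a marginal cost known to the controller, the value function is continuous in the state at all times if and only if it is law invariant at all times. For linear dynamics with smooth mean field running costs, continuity forces law invariance for all terminal costs exactly when the system is approximately null controllable.
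\end{abstract}

\noindent\textit{Subject Classification:} 93E20, 49N80, 49J50, 60H10, 93B05.

\section{Introduction}

Control problems on Hilbert spaces of random variables are a convenient way to treat mean field type control; see Bensoussan-Graber-Yam \cite{BGY1,BGY2}, Bensoussan-Tai-Yam \cite{BTY} and Bensoussan-Huang-Yam \cite{BHY}. The controls in these works are adapted to the initial state and to the later increments of the noise. The adjoint process stays in this small filtration because of a theorem of P.-L. Lions: the gradient of a law invariant functional at $X$ is $\sigma(X)$-measurable. Proofs are given in Cardaliaguet \cite{C}, Carmona-Delarue \cite{CD}, Gangbo-Tudorascu \cite{GT} and Wu-Zhang \cite{WZ}. In \cite[(4.4)]{BGY1}, this measurability is taken as an abstract hypothesis, and it is shown there that a larger filtration then brings no gain. In \cite{BHY}, the maximum principle is formulated for general maps between Hilbert spaces, with mean field coefficients as a special case.

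Our question is whether any other case exists. Theorem~\ref{thm:converse} shows that a differentiable functional with a $\sigma(X)$-measurable gradient is law invariant. Theorem~\ref{thm:stab} makes this quantitative. In particular, if the gradient is $\alpha$-H\"older and lies within $\epsilon\le1$ of a $\sigma(X)$-measurable variable, then law invariance holds on the unit ball up to $O(\epsilon^{(1+\alpha)/(2+\alpha)})$, and this exponent is optimal for each $\alpha\in[0,1]$. Theorem~\ref{thm:adjoint} characterizes mean field coefficients, among differentiable ones, by the adaptedness used in the maximum principle. Theorems~\ref{thm:value} and \ref{thm:costs} obtain law invariance from continuity of the value function, for coercive problems with a freely controlled drift. For linear dynamics and smooth mean field running costs, Theorem~\ref{thm:linear} finds the exact controllability condition behind this implication. An arbitrarily weak dependence of the volatility on the control can destroy it.

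The closest earlier results that we know concern risk measures. Cherny-Grigoriev \cite{CG} proved that dilatation monotone convex risk measures are law invariant, where dilatation monotone means that conditioning never increases the value. Convexity can be dropped under the Fatou property; see Rahsepar-Xanthos \cite[Theorem 4]{RX}. A convex functional with a $\sigma(X)$-measurable gradient is dilatation monotone. After adding a multiple of $\|X\|^2$, their results therefore give our converse for semiconvex functionals of scalar variables. This reduction does not apply to general differentiable or Lipschitz functionals. We instead nearly join two variables of equal law by curves whose velocity has zero conditional mean. The cancellation is the antisymmetry of exchangeable pairs used by Stein \cite{S}, and the curves are in the spirit of Brenier's generalized flows \cite{B}. For mean field data, law invariance of the value function is known; see Cosso-Gozzi-Kharroubi-Pham-Rosestolato \cite{CGKPR}. We are concerned with the opposite direction.

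Section~\ref{sec:2} fixes the notation, and Section~\ref{sec:3} states the control problem. The converse theorem and its stability are proven in Section~\ref{sec:4}. Sections~\ref{sec:5} and \ref{sec:6} treat the adjoint equation and the value function. Section~\ref{sec:7} specializes to mean field dynamics. Three auxiliary lemmas are proven in the appendices.

\section{Problem Setting and Notations}\label{sec:2}

\subsection{Wiener process and filtrations}

Fix a probability measure $m$ on $\br^n$ with a second moment. Random variables are defined on $(\Omega\times\br^n,\mathbb{P}\otimes m)$, and $\e$ is the integral over this product. All $\sigma$-algebras are taken on the product and are completed. Let $w$ be an $n$-dimensional Wiener process, and set $\cw_t^s:=\sigma(w(r)-w(t);\,t\le r\le s)$. Let $\fr_0$ be an atomless, countably generated $\sigma$-algebra independent of $w$. We set $\fr_s:=\fr_0\vee\cw_0^s$, and take $\fr_T$ as the ambient $\sigma$-algebra. In the examples, $\beta$ is an $\fr_0$-measurable variable taking the values $\pm1$ with equal probability.

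For an $\fr_t$-measurable $X$, the filtration $\cw_{tX}$ consists of the $\sigma$-algebras $\cw_{tX}^s:=\sigma(X)\vee\cw_t^s$. Since $\fr_t$ is independent of $\cw_t^T$, every integrable $\fr_t$-measurable $W$ satisfies
\begin{equation}\label{eq:indep}
\e\left[W\,\middle|\,\cw_{tX}^T\right]=\e[W|X].
\end{equation}

\subsection{Hilbert spaces}

Let $E$ be a separable Hilbert space and $e\in E$ a unit vector. We write $L_t^2(E)$ for the space of square integrable $\fr_t$-measurable $E$-valued variables, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We set $\hr_m^t:=L_t^2(\br^n)$ and $\ur_m^t:=L_t^2(\br^d)$, and omit the superscript when $t=T$. Following \cite{BHY}, $X\otimes m$ denotes the law of $X$. We write $X\sim X'$ when two laws agree. For $X\in L_t^2(E)$, the space
\[
\nr(X):=\left\{W\in L_t^2(E):\ \e[W|X]=0\right\}
\]
is the orthogonal complement of the $\sigma(X)$-measurable elements. A variable is \emph{simple} if it takes finitely many values. The next lemma is proven in Appendix~\ref{app:A}.

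\begin{lemma}\label{lem:simple}
(i) There are Borel maps $q_k:E\to E$ with finite ranges such that $|q_k(x)|\le|x|$ and $q_k(x)\to x$ for all $x$.

(ii) For every simple $Y\in L_t^2(E)$, there is a variable $\xi$, uniform on $(0,1)$ and independent of $Y$, with $\sigma(Y,\xi)=\fr_t$. Moreover, $\sigma(Y+a\xi e)=\fr_t$ for all small $a>0$.
\end{lemma}

\subsection{Derivatives of functionals}

For $U:L_t^2(E)\to\br$ and $\rho>0$, we define
\[
\osc_\rho U:=\sup\left\{U(X')-U(X):\ X\sim X',\ \|X\|\le\rho\right\}.
\]
The functional is \emph{law invariant} if $\osc_\rho U=0$ for all $\rho$. We call $U$ \emph{differentiable} if it is everywhere Fr\'echet differentiable, or if it is locally Lipschitz and everywhere G\^ateaux differentiable. In both cases $U$ is continuous, and
\[
\lim_{h\to0,\ W'\to W}\frac{U(X+hW')-U(X)}{h}=(DU(X),W).
\]
We need Lions' theorem in the following form. The argument of \cite{WZ} applies, and we recall it in Appendix~\ref{app:A}.

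\begin{lemma}\label{lem:lions}
Let $U$ be differentiable and law invariant, and let $X\mapsto(DU(X),W)$ be continuous for each $W$. Then $DU(X)$ is $\sigma(X)$-measurable for every $X$.
\end{lemma}

\section{Formulation of the Control Problem}\label{sec:3}

\subsection{Problem formulation}

The data are maps
\[
F,A^j:\hr_m\times\ur_m\times[0,T]\to\hr_m,\qquad G:\hr_m\times\ur_m\times[0,T]\to\br,\qquad G_T:\hr_m\to\br,
\]
where $1\le j\le n$. For $X\in\hr_m^t$ and an $(\fr_s)$-adapted control $V\in L^2_{\fr}(t,T;\ur_m)$, the state and the cost are
\begin{align}
X^V(s)&=X+\int_t^sF\left(X^V(r),V(r),r\right)dr+\sum_{j=1}^n\int_t^sA^j\left(X^V(r),V(r),r\right)dw_j(r),\label{eq:state}\\
J_{tX}(V)&:=\int_t^TG\left(X^V(s),V(s),s\right)ds+G_T\left(X^V(T)\right).\notag
\end{align}
The problem of \cite[Section 4]{BHY} admits only the controls adapted to $\cw_{tX}$. Its value function is
\begin{equation}\label{eq:problem}
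\vr(t,X):=\inf\left\{J_{tX}(V):\ V\in L^2_{\cw_{tX}}(t,T;\ur_m)\right\},\qquad X\in\hr_m^t.
\end{equation}
We use the following basic assumptions.

\smallskip\noindent
\textbf{(A1)} The maps $F$ and $A^j$ are continuous, are $L$-Lipschitz in $(X,V)$, and have norm at most $L$ at $(0,0,s)$. For $(X,V)\in\hr_m^s\times\ur_m^s$, their values at $(X,V,s)$ are $\sigma(X,V)$-measurable.

\smallskip\noindent
\textbf{(A2)} The functional $G$ is continuous, $|G(0,0,s)|+|G_T(0)|\le L$, and for $\Xi=(X,V)$, $\Xi'=(X',V')$,
\begin{align*}
|G(\Xi',s)-G(\Xi,s)|&\le L(1+\|\Xi\|+\|\Xi'\|)\|\Xi'-\Xi\|,\\
|G_T(X')-G_T(X)|&\le L(1+\|X\|+\|X'\|)\|X'-X\|.
\end{align*}
Under (A1), Picard iteration solves \eqref{eq:state}, and the state is $\cw_{tX}$-adapted whenever the control is.

\subsection{Data of mean field type}

We say that the data are \emph{of mean field type} if, for $s<T$ and $(X,V)\in\hr_m^s\times\ur_m^s$ with joint law $\pi$,
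\begin{equation}\label{eq:mf}
F(X,V,s)=f(X,V,\pi,s),\qquad A^j(X,V,s)=\sigma^j(X,V,\pi,s),\qquad G(X,V,s)=g(\pi,s),
\end{equation}
and if $G_T$ is law invariant. Here $f,\sigma^j,g$ are deterministic functions, and $f,\sigma^j$ are Borel in their first two arguments. The law of the control may appear, as in the extended problems of Acciaio, Backhoff-Veraguas and Carmona \cite{ABC}. Assumption (A1) is much weaker than \eqref{eq:mf}. For instance, it allows the drift $V+U(X)e$ when $d=n$, for any Lipschitz functional $U$.

\section{Sufficient Condition for Law Invariance on Hilbert Spaces}\label{sec:4}

We fix $t$ and work in $L_t^2(E)$. The arguments of this section use only that $\fr_t$ is atomless. A pair $(X,X')$ is \emph{exchangeable} if $(X,X')\sim(X',X)$. For a continuous $U$, we have
\begin{equation}\label{eq:reduce}
\osc_\rho U\le2\sup\left\{U(X')-U(X):\ (X,X')\text{ simple and exchangeable},\ \|X\|\le\rho\right\}.
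\end{equation}
Indeed, by Lemma~\ref{lem:simple}(i), it suffices to consider simple $X\sim X'$. By Lemma~\ref{lem:simple}(ii), there is $X''\sim X$ independent of $(X,X')$, and both $(X,X'')$ and $(X'',X')$ are exchangeable.

Let $(X,X')$ be simple and exchangeable, and set $\Delta:=X'-X$. Choose an $\fr_t$-measurable $\Theta$, uniform on $(0,1)$ and independent of $(X,X')$. With $\chi(u):=\min(u^+,1)$ and $0<\delta\le1$, we define
\begin{equation}\label{eq:curve}
Z_\theta:=X+\chi\left(\frac{\theta-\Theta}{\delta}\right)\Delta,\qquad W_\theta:=\frac1\delta\mathbf{1}_{\{\theta-\delta<\Theta<\theta\}}\Delta,\qquad\theta\in[\delta,1].
\end{equation}
Thus each particle leaves $X$ at time $\Theta$ and reaches $X'$ at time $\Theta+\delta$.

\begin{lemma}\label{lem:curve}
For $\theta,\theta+h\in[\delta,1]$, we have $W_\theta\in\nr(Z_\theta)$, and
\begin{align}
&\|Z_\theta\|\le\|X\|,\qquad\|Z_\delta-X\|=\|Z_1-X'\|=\sqrt{\delta/3}\,\|\Delta\|,\label{eq:ends}\\
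&\|W_\theta\|=\delta^{-1/2}\|\Delta\|,\qquad\|Z_{\theta+h}-Z_\theta-hW_\theta\|\le\delta^{-1}|h|^{3/2}\|\Delta\|.\label{eq:speed}
\end{align}
\end{lemma}

\begin{proof}
For a bounded Borel $\phi:E\to\br$, integration over $\Theta$ gives
\[
\e[\phi(Z_\theta)W_\theta]=\int_0^1\e\left[\phi\left((1-u)X+uX'\right)(X'-X)\right]du.
\]
Exchanging $X$ with $X'$ and $u$ with $1-u$ shows that this integral equals its negative. Hence $W_\theta\in\nr(Z_\theta)$.

The variable $Z_\theta$ is a convex combination of $X$ and $X'$ with weights independent of both, so $\|Z_\theta\|\le\|X\|$. The equalities in \eqref{eq:ends} and \eqref{eq:speed} follow by integration over $\Theta$. Finally, $Z_{\theta+h}-Z_\theta=\int_0^hW_{\theta+u}\,du$ and $\|W_{\theta+u}-W_\theta\|\le\delta^{-1}\sqrt{2|u|}\,\|\Delta\|$. These give the last inequality.
\end{proof}

We can now prove the converse of Lemma~\ref{lem:lions}. We state it in a one-sided form, which also applies to value functions.

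\begin{theorem}\label{thm:converse}
Let $U:L_t^2(E)\to\br$ be continuous, and suppose that
\begin{equation}\label{eq:dini}
\limsup_{h\downarrow0,\ W'\to W}\frac{U(X+hW')-U(X)}{h}\le0,\qquad X\in L_t^2(E),\quad W\in\nr(X).
\end{equation}
Then $U$ is law invariant. In particular, if $U$ is differentiable and $DU(X)$ is $\sigma(X)$-measurable for every $X$, then $U$ is law invariant.
\end{theorem}

\begin{proof}
Take a simple exchangeable pair and the curve \eqref{eq:curve}. By Lemma~\ref{lem:curve} and \eqref{eq:dini}, the continuous function $\theta\mapsto U(Z_\theta)$ has a nonpositive upper right Dini derivative at every point of $[\delta,1)$. Hence $U(Z_1)\le U(Z_\delta)$. Letting $\delta\to0$ and using \eqref{eq:ends}, we get $U(X')\le U(X)$. We conclude by \eqref{eq:reduce}.
\end{proof}

\begin{remark}
For a locally Lipschitz $U$, it suffices to check \eqref{eq:dini} with $W'=W$. The hypothesis says nothing at points with $\sigma(X)=\fr_t$, and these are dense by Lemma~\ref{lem:simple}. The theorem fails on a space with two equal atoms, where $U(x_1,x_2)=(x_1-x_2)^3$ is a counterexample.
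\end{remark}

We next determine how far from law invariance $U$ can be when its gradient is only nearly measurable.

\begin{theorem}\label{thm:stab}
Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing and concave, and let $0<r\le1$.

(i) Suppose that $U$ is differentiable and that, for all $X\ne Y$ in the closed unit ball,
\begin{equation}\label{eq:stab}
\|DU(X)-DU(Y)\|\le\varpi(\|X-Y\|),\qquad\|DU(X)-\e[DU(X)|X]\|\le r^2\varpi(r).
\end{equation}
Then $\osc_1U\le28\,r\varpi(r)$.

(ii) There is a differentiable $U$ which satisfies \eqref{eq:stab} on the whole space and has $\osc_1U\ge c\,r\varpi(r)$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
We use throughout that $\varpi(u)/u$ is nonincreasing.

(i) Take a simple exchangeable pair in the unit ball, so that $\|\Delta\|\le2$, and set $\delta=r^2$. By Lemma~\ref{lem:curve} and \eqref{eq:stab},
\[
\left|\frac{d}{d\theta}U(Z_\theta)\right|=\left|\left(DU(Z_\theta)-\e[DU(Z_\theta)|Z_\theta],W_\theta\right)\right|\le2r\varpi(r).
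\]
We expand $U(Z_\delta)$ at $X$ and $U(Z_1)$ at $X'$ to first order. Each remainder is at most $2r\varpi(2r)\le4r\varpi(r)$. Therefore
\begin{equation}\label{eq:taylor}
\left|U(X')-U(X)-(DU(X),Z_\delta-X)-(DU(X'),X'-Z_1)\right|\le10r\varpi(r).
\end{equation}
For each $a\in[0,1)$, this remains true when $\Theta$ is replaced by the fractional part of $\Theta+a$. The averages of $Z_\delta-X$ and $X'-Z_1$ over $a$ both equal $\delta\Delta/2$. Averaging \eqref{eq:taylor} gives
\[
|U(X')-U(X)|\le10r\varpi(r)+\frac{r^2}{2}\left|\left(DU(X)+DU(X'),\Delta\right)\right|.
\]
Let $M:=(X+X')/2$. Exchangeability gives $\Delta\in\nr(M)$, so $|(DU(M),\Delta)|\le2r^2\varpi(r)$. Both $DU(X)$ and $DU(X')$ are within $\varpi(1)\le\varpi(r)/r$ of $DU(M)$. The last term above is thus at most $2r^4\varpi(r)+2r\varpi(r)\le4r\varpi(r)$. Now \eqref{eq:reduce} proves (i).

(ii) Write $X^1$ for the component of $X$ along $e$. With $\psi(u):=((1-u)^+)^2$, define
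\[
a(X):=\left\|\cos\frac{\pi X^1}{2}\right\|,\qquad B(X):=\e\left[\beta\sin\frac{\pi X^1}{2}\right],\qquad U_r:=\psi\left(\frac{a^2}{r^2}\right)B.
\]
Then $DU_r=\gamma_1\Gamma_1+\gamma_2\Gamma_2$, where
\begin{align*}
\gamma_1&=r^{-2}\psi'(a^2/r^2)B,&\Gamma_1(X)&=-\frac\pi2\sin(\pi X^1)\,e,\\
\gamma_2&=\psi(a^2/r^2),&\Gamma_2(X)&=\frac\pi2\beta\cos\left(\frac{\pi X^1}{2}\right)e.
\end{align*}
In this paragraph, all constants are absolute. The maps $a,B,\Gamma_1,\Gamma_2$ are Lipschitz, $|B|\le1$, and $\|\Gamma_i\|\le\pi a$. The scalars $\gamma_i$ vanish where $a\ge r$, are bounded by $2r^{-2}$, and are $Cr^{-3}$-Lipschitz. Hence $\|DU_r\|\le C/r$. To compare the gradients at $X$ and $Y$, we may assume $a(Y)<r$, because both vanish if $a\ge r$ at both points. The identity
\[
(\gamma_i\Gamma_i)(X)-(\gamma_i\Gamma_i)(Y)=\gamma_i(X)\left(\Gamma_i(X)-\Gamma_i(Y)\right)+\left(\gamma_i(X)-\gamma_i(Y)\right)\Gamma_i(Y)
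\]
then shows that $DU_r$ is $Cr^{-2}$-Lipschitz. Also, $(\gamma_1\Gamma_1)(X)$ is $\sigma(X)$-measurable and $\|\gamma_2\Gamma_2\|\le\pi r$. So there is $C_0$ such that
\[
\|DU_r(X)-DU_r(Y)\|\le\frac{C_0}{r}\min\left(1,\frac{\|X-Y\|}{r}\right),\qquad\|DU_r(X)-\e[DU_r(X)|X]\|\le C_0r.
\]
Since $\varpi(r)\min(1,u/r)\le\varpi(u)$, the functional $U:=C_0^{-1}r\varpi(r)U_r$ satisfies \eqref{eq:stab}. Finally, $\beta e\sim-\beta e$ and $U_r(\pm\beta e)=\pm1$.
\end{proof}

For $\varpi(u)=u^\alpha$ and $\epsilon=r^{2+\alpha}$, the bound is $28\,\epsilon^{(1+\alpha)/(2+\alpha)}$. The optimal exponent is therefore $1/2$ for bounded gradients and $2/3$ for Lipschitz gradients.

\section{Necessary and Sufficient Condition for an Adapted Adjoint Equation}\label{sec:5}

In this section, we add the following assumption.

\smallskip\noindent
\textbf{(A3)} The maps $F,A^j,G,G_T$ are G\^ateaux differentiable in the state and the control. Their derivatives along each fixed direction are continuous in all arguments.

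\smallskip\noindent
The Lagrangian is
\[
\lr(X,V,s;P,Q):=(P,F(X,V,s))+\sum_{j=1}^n\left(Q^j,A^j(X,V,s)\right)+G(X,V,s),
\]
which we also write as $\lr(\Xi,s)$ with $\Xi=(X,V,P,Q)$. Under (A1)--(A3), it is locally Lipschitz and G\^ateaux differentiable in $\Xi$, and its derivative along a fixed direction is continuous in $(\Xi,s)$. Gradients at time $s$ are taken in the space of $\fr_s$-measurable variables. The adjoint equation with terminal value $\zeta$ is the backward stochastic differential equation (BSDE)
\begin{equation}\label{eq:adj}
P(s)=\zeta+\int_s^TD_X\lr\left(X^V(r),V(r),r;P(r),Q(r)\right)dr-\sum_{j=1}^n\int_s^TQ^j(r)dw_j(r).
\end{equation}
The maximum principle of \cite{BHY} is obtained by solving \eqref{eq:adj} in the filtration $\cw_{tX}$ with $\zeta=DG_T(X^V(T))$, and then testing $D_V\lr$ against $\cw_{tX}$-adapted controls. The next theorem identifies the data for which these steps are always available.

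\begin{theorem}\label{thm:adjoint}
Under Assumptions (A1)--(A3), the following are equivalent.

(a) For all $t\in[0,T]$, $X\in\hr_m^t$ and $V\in L^2_{\cw_{tX}}(t,T;\ur_m)$, the variable $DG_T(X^V(T))$ is $\cw_{tX}^T$-measurable. Moreover, for every $\cw_{tX}^T$-measurable $\zeta\in\hr_m$, Equation \eqref{eq:adj} has a square integrable $\cw_{tX}$-adapted solution, along which $D_V\lr$ is also $\cw_{tX}$-adapted.

(b) The data are of mean field type.
\end{theorem}

\begin{proof}
Assume (b). Then $G_T$ is law invariant, and so is $\lr(\cdot,s)$ on $\fr_s$-measurable variables for $s<T$. By Lemma~\ref{lem:lions}, $DG_T(X)$ is $\sigma(X)$-measurable and $D\lr(\Xi,s)$ is $\sigma(\Xi)$-measurable. The driver of \eqref{eq:adj} thus preserves adaptedness to $\cw_{tX}$, and it is Lipschitz in $(P,Q)$. Martingale representation holds in $\cw_{tX}$, so the usual contraction argument for BSDEs gives (a).

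Assume (a). Taking $t=T$, we see that $DG_T(X)$ is $\sigma(X)$-measurable for all $X$. By Theorem~\ref{thm:converse}, $G_T$ is law invariant.

Now fix $t<T$ and a smooth compactly supported map
\[
\psi=(\psi_V,\psi_P,\psi_Q):\br^n\to\br^d\times\br^n\times\br^{n\times n}.
\]
We claim that the locally Lipschitz functional $U_\psi(X):=\lr((X,\psi(X)),t)$ is law invariant on $\hr_m^t$. Given $X\in\hr_m^t$, set $V(s):=\psi_V(X)$, $Q(s):=\psi_Q(X)$ and $\Pi:=\e[\,\cdot\,|\cw_{tX}^T]$. The projection $\Pi$ sends $\fr_s$-measurable variables to $\cw_{tX}^s$-measurable ones. Hence the linear forward equation
\[
P(s)=\psi_P(X)-\int_t^s\Pi D_X\lr\left(X^V(r),V(r),r;P(r),Q(r)\right)dr+\sum_{j=1}^n\int_t^sQ^j(r)dw_j(r)
\]
has a $\cw_{tX}$-adapted solution, which is continuous in $\hr_m$.

Let $(P',Q')$ be the solution given by (a) for $\zeta=P(T)$. By \eqref{eq:adj}, the integral of its driver over each interval $[s,T]$ is fixed by $\Pi$. The driver itself is therefore fixed by $\Pi$ at almost every time. So $(P,Q)$ and $(P',Q')$ solve the same BSDE, with the Lipschitz driver $\Pi D_X\lr$. It\^o's formula for $\|P-P'\|^2$ and Gr\"onwall's inequality show that they coincide.

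Set $\Xi(s):=(X^V(s),V(s),P(s),Q(s))$. For almost every $s$, all components of $D\lr(\Xi(s),s)$ are $\cw_{tX}^T$-measurable. We have just shown this for $D_X\lr$. It holds for $D_V\lr$ by (a), and for $D_P\lr=F$ and $D_{Q^j}\lr=A^j$ by (A1).

Take $W\in\nr(X)$ and set $\widetilde\Xi:=(W,D\psi(X)W)$. By \eqref{eq:indep}, $\Pi\widetilde\Xi=0$, and so
\[
\left(D\lr(\Xi(s),s),\widetilde\Xi\right)=0,\qquad\text{a.e. }s\in[t,T].
\]
As $s\downarrow t$, we have $\Xi(s)\to(X,\psi(X))$. By (A3) and the chain rule, the derivative of $U_\psi$ at $X$ along $W$ is zero. Theorem~\ref{thm:converse} proves the claim.

Let $\Xi\sim\Xi'$ be simple and $\fr_t$-measurable. An arbitrarily small change of their common values makes the state components of these values distinct. The values then lie on the graph of some $\psi$, and the claim applies. By continuity and Lemma~\ref{lem:simple}(i), $\lr(\cdot,t)$ is law invariant on $\fr_t$-measurable variables.

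Taking $P=Q=0$ gives the required form of $G$. Taking $Q=0$ then shows that $(P,F(X,V,t))$ depends only on the law of $(X,V,P)$. Let $(X,V)$ and $(X',V')$ have the same law $\pi$. By (A1), $F(X,V,t)=\phi(X,V)$ and $F(X',V',t)=\phi'(X',V')$ for some $\phi,\phi'\in L^2(\pi)$. We choose $P=(\phi-\phi')(X,V)$ and $P'=(\phi-\phi')(X',V')$, and obtain $\int|\phi-\phi'|^2d\pi=0$. Thus $\phi$ depends only on $(\pi,t)$. The same argument applies to each $A^j$.
\end{proof}

\begin{remark}
Property (a) does not follow from smoothness and convexity. Take $d=n$, $F=V$, $A^j=0$, $G=\frac12\|V\|^2$ and $G_T(X)=(\beta e,X)$. For $X=0$, the adjoint process is $P\equiv\beta e$, which is not adapted to $\cw_{tX}$. A measurability hypothesis is therefore implicit in \cite[Sections 4--5]{BHY}. It holds for the mean field coefficients of \cite[Section 6]{BHY}.
\end{remark}

\section{Necessary and Sufficient Condition for a Continuous Value Function}\label{sec:6}

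We now drop (A3) and ask what continuity of $\vr(t,\cdot)$ implies. We need a coercivity assumption.

\smallskip\noindent
\textbf{(A4)} There is $\lambda>0$ such that $G(X,V,s)\ge\lambda\|V\|^2-L(1+\|X\|)$ and $G_T(X)\ge-L(1+\|X\|)$.

\smallskip\noindent
We compare Problem \eqref{eq:problem} with the problem under full information, by setting
\[
\ov(t,X):=\inf_{V\in L^2_{\fr}(t,T;\ur_m)}J_{tX}(V),\qquad\eta(t,\rho):=\sup_{X\in\hr_m^t,\ \|X\|\le\rho}\left[\vr(t,X)-\ov(t,X)\right].
\]
In both infima, it suffices to use controls with
\begin{equation}\label{eq:near}
J_{tX}(V)\le J_{tX}(0)+1.
\end{equation}
The next lemma is proven in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:value}
Assume (A1), (A2) and (A4). Let $X,X'\in\hr_m^t$ have norm at most $\rho$, and let $V$ satisfy \eqref{eq:near}. Then, with $C=C(L,\lambda,n,T,\rho)$,
\[
\|V\|_{L^2(t,T;\ur_m)}+\sup_{t\le s\le T}\|X^V(s)\|+|J_{tX}(V)|\le C,\qquad|J_{tX'}(V)-J_{tX}(V)|\le C\|X'-X\|.
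\]
Moreover, $\ov(t,\cdot)$ is Lipschitz on bounded sets, and it is the lower semicontinuous envelope of $\vr(t,\cdot)$.
\end{lemma}

Thus $\eta$ measures the jumps of $\vr(t,\cdot)$, and this function is continuous if and only if $\vr(t,\cdot)=\ov(t,\cdot)$. Our last assumption says that one part of the control acts as a velocity.

\smallskip\noindent
\textbf{(A5)} There is $R\in\br^{d\times n}$ such that, for all $s$, all $X,Y\in\hr_m^s$ and all $V\in\ur_m^s$,
\begin{align*}
&F(X,V+RY,s)=F(X,V,s)+Y,\qquad A^j(X,V+RY,s)=A^j(X,V,s),\\
&G(X,V+RY,s)\le G(X,V,s)+L\|Y\|^2\quad\text{if }\e[Y|X,V]=0.
\end{align*}
For example, (A5) holds if $V=(V^1,V^2)$ and
\[
F=V^1+F_1(X,V^2,s),\qquad A^j=A^j(X,V^2,s),\qquad G=\tfrac12\|V^1\|^2+G_1(X,V^2,s).
\]
Here $F_1,A^j,G_1,G_T$ need not be of mean field type, convex or differentiable, and the volatility may be degenerate.

\begin{theorem}\label{thm:value}
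Assume (A1), (A2), (A4) and (A5).

(i) For $t<T$ and $\rho>0$, there is $C=C(L,\lambda,R,n,t,T,\rho)$ such that
\[
\osc_\rho\vr(t,\cdot)\le C\,\eta(t,\rho)^{1/8}.
\]
In particular, if $\vr(t,\cdot)$ is continuous on $\hr_m^t$, then it is law invariant.

(ii) The function $\vr(t,\cdot)$ is continuous for every $t<T$ if and only if it is law invariant for every $t<T$.
\end{theorem}

\begin{proof}
We first show that, for $\|X\|\le\rho$,
\begin{equation}\label{eq:key}
\ov(t,X+W)\le\vr(t,X)+C\|W\|^{4/3},\qquad W\in\nr(X),\quad\|W\|\le2\rho.
\end{equation}
We may assume $W\ne0$. Let $V$ be $\cw_{tX}$-adapted and satisfy \eqref{eq:near}. For $0<\tau\le T-t$, set
\[
V'(s):=V(s)-\frac1\tau\mathbf{1}_{[t,t+\tau]}(s)RW,\qquad\ell(s):=\left(1-\frac{s-t}{\tau}\right)^+.
\]
Let $X'(\cdot)$ be the state started from $X+W$ with the control $V'$. By (A5), $Y:=X'-X^V-\ell W$ satisfies
\[
Y(s)=\int_t^s\left[F(X',V,r)-F(X^V,V,r)\right]dr+\sum_{j=1}^n\int_t^s\left[A^j(X',V,r)-A^j(X^V,V,r)\right]dw_j(r).
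\]
Hence $\|Y(s)\|^2\le C\int_t^s\left(\|Y(r)\|^2+\ell(r)^2\|W\|^2\right)dr$. Gr\"onwall's inequality gives $\sup_s\|Y(s)\|\le C\sqrt\tau\|W\|$. It follows that $\sup_s\|X'(s)\|\le C$ and
\[
\|X'(T)-X^V(T)\|+\|X'-X^V\|_{L^2(t,T;\hr_m)}\le C\sqrt\tau\,\|W\|.
\]
By (A2), replacing $X'$ with $X^V$ in the cost, while keeping $V'$, changes it by at most
\[
C\left(1+\tau^{-1/2}\|W\|\right)\sqrt\tau\,\|W\|.
\]
By \eqref{eq:indep}, $\e[W|X^V(s),V(s)]=0$. So (A5) gives
\[
\int_t^T\left[G(X^V(s),V'(s),s)-G(X^V(s),V(s),s)\right]ds\le\frac L\tau\|W\|^2.
\]
Altogether,
\[
J_{t,X+W}(V')\le J_{tX}(V)+C\left(\sqrt\tau\,\|W\|+\tau^{-1}\|W\|^2\right).
\]
We choose $\tau=(T-t)(\|W\|/(2\rho))^{2/3}$ and take the infimum over $V$. This proves \eqref{eq:key}.

We next prove (i). Write $U:=\ov(t,\cdot)$ and $\eta:=\eta(t,\rho)$. Take a simple exchangeable pair $(X,X')$ with $\|X\|\le\rho$, and an integer $N\ge1$. We use the curve \eqref{eq:curve} with $\delta=N^{-2/7}$, and divide $[\delta,1]$ into $N$ steps of length $h\le1/N$. By \eqref{eq:speed},
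\[
\|hW_\theta\|\le2\rho N^{-6/7},\qquad\|Z_{\theta+h}-Z_\theta-hW_\theta\|\le2\rho N^{-17/14}.
\]
Since $U$ is Lipschitz on bounded sets, \eqref{eq:key} yields
\[
U(Z_{\theta+h})\le U(Z_\theta+hW_\theta)+CN^{-17/14}\le U(Z_\theta)+\eta+CN^{-8/7}.
\]
We sum over the steps and use \eqref{eq:ends} and \eqref{eq:reduce}, to get
\[
\osc_\rho\vr(t,\cdot)\le\eta+\osc_\rho U\le3N\eta+CN^{-1/7}.
\]
If $\eta=0$, let $N\to\infty$. Otherwise, take $N=\lceil\eta^{-7/8}\rceil$, and note that $\eta\le C$ by Lemma~\ref{lem:value}.

For (ii), it remains to deduce continuity from law invariance. Fix $t<T$, $X\in\hr_m^t$ and $V\in L^2_{\fr}(t,T;\ur_m)$. Let $s\in(t,T)$, $\epsilon\in(0,1)$ and $Y:=q_k(X)$. Let $\xi$ be given by Lemma~\ref{lem:simple}(ii) at time $s$, and let $\xi'$ be uniform on $(0,1)$ and $\cw_t^s$-measurable. For large $k$ and small $a$, the variables
\[
X_1:=Y+a\xi'e,\qquad X_2:=Y+a\xi e
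\]
are within $\epsilon$ of $X$, and $\sigma(X_2)=\fr_s$. Since $X_1\sim X_2$, we have
\[
\vr(s,X_1)=\vr(s,X_2)=\ov(s,X_2)\le J_{sX_2}(V).
\]
The variable $X_1$ is $\cw_{tX}^s$-measurable. A control admissible for $(s,X_1)$, preceded by zero on $[t,s]$, is therefore admissible for $(t,X)$. The resulting state at time $s$ is within $C\sqrt{s-t}+\epsilon$ of $X_1$. By Lemma~\ref{lem:value},
\[
\vr(t,X)\le\vr(s,X_1)+C\left(\sqrt{s-t}+\epsilon\right)\le J_{sX_2}(V)+C\left(\sqrt{s-t}+\epsilon\right).
\]
As $s\downarrow t$ and $\epsilon\to0$, we have $\|X_2-X^V(s)\|\to0$, and so $J_{sX_2}(V)\to J_{tX}(V)$. Since $V$ is arbitrary, $\vr(t,X)=\ov(t,X)$.
\end{proof}

We do not claim that the exponent $1/8$ is optimal.

\section{Application to Mean Field Type Dynamics}\label{sec:7}

We finally take dynamics of mean field type, and leave the costs general. If the size of the volatility is bounded independently of the control, continuity of the value function determines the structure of the costs.

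\begin{theorem}\label{thm:costs}
Assume (A1), (A2), (A4) and (A5). Let $F$ and $A^j$ have the form \eqref{eq:mf}, with $\|A^j(X,V,s)\|\le L(1+\|X\|)$. Let
\[
G(X,V,s)=g((X,V)\otimes m,s)+\Phi(X,s),
\]
where $\Phi$ is continuous. Then $\vr(t,\cdot)$ is continuous for every $t<T$ if and only if $G_T$ is law invariant on $\hr_m$ and $\Phi(\cdot,t)$ is law invariant on $\hr_m^t$ for every $t<T$.
\end{theorem}

\begin{proof}
Let $X\sim X'$ in $\hr_m^t$, and write $w^t:=(w(s)-w(t))_{s\in[t,T]}$. The map $\ct:\phi(X,w^t)\mapsto\phi(X',w^t)$ preserves joint laws, and it is a bijection between the controls admissible for $X$ and for $X'$. It commutes with the integrals in \eqref{eq:state} and with maps of the form \eqref{eq:mf}. Hence $\ct X^V$ is the state started from $X'$ with the control $\ct V$. If the costs are law invariant, then so is $\vr(t,\cdot)$ for every $t$, and Theorem~\ref{thm:value}(ii) gives continuity.

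Conversely, assume continuity. Then $\vr=\ov$, and this function is law invariant at each time before $T$. By Lemma~\ref{lem:value} and the bound on $A^j$, controls with \eqref{eq:near} satisfy
\begin{equation}\label{eq:short}
\|X^V(s)-X\|\le C\sqrt{s-t}.
\end{equation}
For small $h>0$, choose a $\cw_{tX}$-adapted $V$ with $J_{tX}(V)\le\vr(t,X)+h^2$. Restriction and concatenation of $(\fr_s)$-adapted controls give
\begin{align*}
\ov(t,X)+h^2&\ge\int_t^{t+h}G(X^V(s),V(s),s)ds+\ov\left(t+h,X^V(t+h)\right),\\
\ov(t,X')&\le\int_t^{t+h}G(\ct X^V(s),\ct V(s),s)ds+\ov\left(t+h,\ct X^V(t+h)\right).
\end{align*}
When we subtract, the law invariant terms cancel, and
\[
-h^2\le\int_t^{t+h}\left[\Phi(\ct X^V(s),s)-\Phi(X^V(s),s)\right]ds.
\]
We divide by $h$ and let $h\to0$. By \eqref{eq:short}, $\Phi(X',t)\ge\Phi(X,t)$, and equality follows by symmetry.

Next, (A2), (A4) and \eqref{eq:short} give $|\vr(t,X)-G_T(X)|\le C\sqrt{T-t}$ for $\|X\|\le\rho$, with $C$ independent of $t$. A simple $Y\in\hr_m$ is the limit, as $t\uparrow T$, of elements $Y_t\in\hr_m^t$ with $Y_t\sim Y$. To construct them, round $\e[Y|\fr_t]$ to the nearest value of $Y$, and correct the law on an $\fr_t$-measurable set whose probability tends to zero. For simple $Y\sim Y'$, we let $t\uparrow T$ in $\vr(t,Y_t)=\vr(t,Y'_t)$ and obtain $G_T(Y)=G_T(Y')$. Lemma~\ref{lem:simple}(i) completes the proof.
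\end{proof}

For the linear dynamics of \cite[Section 6]{BHY}, we can replace (A5) by an exact condition. We use the following assumptions.

\smallskip\noindent
\textbf{(B1)} With continuous deterministic coefficients,
\begin{align*}
F(X,V,s)&=f_0(s)+f_1(s)X+\bar f_1(s)\e[X]+f_2(s)V,\\
A^j(X,V,s)&=\sigma_0^j(s)+\sigma_1^j(s)X+\bar\sigma_1^j(s)\e[X]+\sigma_2^j(s)V.
\end{align*}
\textbf{(B2)} For each $s$, the functional $G(\cdot,\cdot,s)$ is law invariant and differentiable, with an $L$-Lipschitz gradient.

\smallskip\noindent
For $z\in\br^n$ and a square integrable control $u$ adapted to $(\cw_t^s)_s$, let $y^{z,u}$ solve
\begin{equation}\label{eq:lin}
dy=(f_1y+f_2u)ds+\sum_{j=1}^n\left(\sigma_1^jy+\sigma_2^ju\right)dw_j,\qquad y(t)=z.
\end{equation}
This system is \emph{approximately null controllable} on $[t,T]$ if $\inf_u\|y^{z,u}(T)\|=0$ for every $z$. For algebraic criteria when the coefficients are constant, see Buckdahn-Quincampoix-Tessitore \cite{BQT} and Goreac \cite{G}. The orthogonality argument below is the usual duality of that theory.

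\begin{theorem}\label{thm:linear}
Assume (B1), and fix $t<T$. The following are equivalent.

(a) System \eqref{eq:lin} is approximately null controllable on $[t,T]$.

(b) For all costs $(G,G_T)$ satisfying (A2), (A4) and (B2) with some constants, continuity of $\vr(t,\cdot)$ implies its law invariance.
\end{theorem}

\begin{proof}
Assume (a), and let $0<\kappa\le1$. Choose controls $u^1,\dots,u^n$ such that the solutions $y^i$ started from the standard basis vectors satisfy $\sum_i\|y^i(T)\|^2\le\kappa^2$. Fix $X\in\hr_m^t$ and $W=(W_1,\dots,W_n)\in\nr(X)$ with $\|W\|\le1$. Set
\[
\widetilde X(s):=\sum_{i=1}^nW_iy^i(s),\qquad\widetilde V(s):=\sum_{i=1}^nW_iu^i(s).
\]
Since $W$ is independent of $\cw_t^T$, we have
\[
\|\widetilde X(T)\|\le\kappa\|W\|,\qquad\int_t^T\left(\|\widetilde X(s)\|^2+\|\widetilde V(s)\|^2\right)ds\le C_\kappa\|W\|^2.
\]
By \eqref{eq:indep}, both processes have zero conditional expectation given $\cw_{tX}^T$. In particular, $\e[\widetilde X(s)]=0$.

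Let $V$ be $\cw_{tX}$-adapted and satisfy \eqref{eq:near}. By (B1), the state started from $X+W$ with the control $V+\widetilde V$ is $X^V+\widetilde X$. By Lemma~\ref{lem:lions}, the gradient of $G$ at $(X^V(s),V(s))$ is orthogonal to $(\widetilde X(s),\widetilde V(s))$. We use (B2) for the running cost and (A2) for the terminal cost, and take the infimum over $V$. This gives
\[
\ov(t,X+W)\le\vr(t,X)+C\kappa\|W\|+C_\kappa\|W\|^2,
\]
where $C$ does not depend on $\kappa$. If $\vr(t,\cdot)$ is continuous, it equals the locally Lipschitz function $\ov(t,\cdot)$. Replacing $W$ by $hW$, and letting first $h$ and then $\kappa$ tend to zero, we obtain \eqref{eq:dini}. Theorem~\ref{thm:converse} gives (b).

Suppose that (a) fails. Then, for some $z_0$, the variable $y^{z_0,0}(T)$ is outside the closure of the linear space $\{y^{0,u}(T)\}_u$. Let $\zeta\ne0$ be its component orthogonal to that space; it is $\cw_t^T$-measurable. By linearity, there is $p\in\br^n$ such that
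\begin{equation}\label{eq:conserved}
\left(\zeta,y^{z,u}(T)\right)=p\cdot z\quad\text{for all }z,u,
\end{equation}
and $p\cdot z_0=\|\zeta\|^2>0$. We take $G=\frac12\|V\|^2$ and $G_T(X)=(\beta\zeta,X)$.

For any control $V$, multiply \eqref{eq:state} by $\beta$ and condition on $\cw_t^T$. The terms with $f_0,\bar f_1,\sigma_0^j,\bar\sigma_1^j$ disappear, because $\e[\beta|\cw_t^T]=0$. Hence $y(s):=\e[\beta X^V(s)|\cw_t^T]$ solves \eqref{eq:lin} with $z=\e[\beta X]$ and $u(s)=\e[\beta V(s)|\cw_t^s]$. By \eqref{eq:conserved}, $G_T(X^V(T))=p\cdot\e[\beta X]$ for every $V$. Therefore
\[
\vr(t,X)=p\cdot\e[\beta X].
\]
This function is continuous, but it takes different values at $\beta p\sim-\beta p$. So (b) fails.
\end{proof}

\begin{remark}
The double integrator satisfies (a), although it violates (A5). In the other direction, let $n=d=1$ and $dX=V\,ds+bV\,dw$. Condition (a) holds for $b=0$. For every $b\ne0$, It\^o's formula gives \eqref{eq:conserved} with $p=1$ and
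\[
\zeta=\exp\left(-\frac{w(T)-w(t)}{b}-\frac{T-t}{2b^2}\right).
\]
Thus, however small $b\ne0$ is, there is a convex problem whose value function at time $t$ is continuous and is not a function of the law.
\end{remark}

\appendix

\section{Proof of Lemmas~\ref{lem:simple} and \ref{lem:lions}}\label{app:A}

We begin with Lemma~\ref{lem:simple}. Let $x_0=0,x_1,x_2,\dots$ be dense in $E$. Let $q_k(x)$ be the point nearest to $x$ among those $x_i$ with $i\le k$ and $|x_i|\le|x|$, with ties resolved by the smallest index. Each $x\ne0$ lies in the closure of the open ball of radius $|x|$, so (i) follows.

Since $\fr_t$ is countably generated and atomless, it is generated by a real variable $\xi_0$ with an atomless law. On each level set of $Y$ of positive probability, define $\xi$ by evaluating at $\xi_0$ the conditional distribution function of $\xi_0$ given that set. Then $\xi$ is uniform on each level set, and the conditional quantile functions recover $\xi_0$ from $(Y,\xi)$. For small $a$, the segments $y+[0,a]e$, with $y$ in the range of $Y$, are disjoint. So $Y+a\xi e$ determines $(Y,\xi)$, which proves (ii).

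For Lemma~\ref{lem:lions}, first let $X$ be simple. Let $B,B'\in\fr_t$ be subsets of one level set of $X$ with equal probability. Then $X+hv\mathbf{1}_B\sim X+hv\mathbf{1}_{B'}$ for all $v\in E$ and $h\in\br$. Differentiating in $h$ gives $\e[DU(X)\mathbf{1}_B]=\e[DU(X)\mathbf{1}_{B'}]$. As $\fr_t$ is atomless, $DU(X)$ is constant on each level set. For a general $X$, the gradient $DU(X)$ is the weak limit of the $\sigma(X)$-measurable variables $DU(q_k(X))$, so it is $\sigma(X)$-measurable.

\section{Proof of Lemma~\ref{lem:value}}\label{app:B}

Write $\|V\|_2$ for the norm in $L^2(t,T;\ur_m)$. Let $X'(\cdot)$ be the state started from $X'$ with the control $V$. By (A1), It\^o's isometry and Gr\"onwall's inequality,
\[
\sup_s\|X^V(s)\|\le C(1+\|X\|+\|V\|_2),\qquad\sup_s\|X'(s)-X^V(s)\|\le C\|X'-X\|.
\]
Assumption (A2) gives $|J_{tX}(0)|\le C$, and (A4) gives $J_{tX}(V)\ge\lambda\|V\|_2^2-C(1+\|V\|_2)$. Hence \eqref{eq:near} implies $\|V\|_2\le C$. The remaining estimates follow from (A2) and the Cauchy-Schwarz inequality.

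Taking the infimum over $V$, and then exchanging $X$ and $X'$, shows that $\ov(t,\cdot)$ is Lipschitz on bounded sets. We have $\vr\ge\ov$, with equality whenever $\sigma(X)=\fr_t$. Such points are dense by Lemma~\ref{lem:simple}. Therefore $\ov(t,\cdot)$ is the lower semicontinuous envelope of $\vr(t,\cdot)$.

\end{document}
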